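\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\def\bbE{\mathbb{E}}
\def\bbI{\mathbb{I}}
\def\bbP{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\be{{\bm e}}
\def\bi{{\bm i}}
\def\bj{{\bm j}}
\def\bu{{\bm u}}
\def\bv{{\bm v}}
\def\tX{\widetilde X}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Rare haplotypes and the long-run information about recombination in a finite Wright--Fisher population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the diffusion limit, a path of haplotype frequencies can carry infinite information about the recombination rate. Here we find how much is carried by a finite population. We consider a stationary Wright--Fisher population of size $N$ with $\ell\ge2$ diallelic loci, positive mutation rates, a common positive crossover rate between adjacent loci, and possibly epistatic selection, all fixed on the diffusion timescale. We show that the Fisher information per unit time about the crossover rate is
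\[
\frac{N}{\log N\cdot\log\log N\cdots\log^{(H)}N}\,\bigl(\log^{(H)}N\bigr)^{-\gamma+o(1)},\qquad H=\lceil\log_2\ell\rceil,
\]
where $\log^{(H)}$ is the $H$-fold logarithm and $\gamma$ is an explicit function of the mutation rates. If these rates are known, a closed-form estimator which needs no knowledge of selection attains this precision in the long run, up to the $o(1)$ in the exponent. The formula comes from the boundary behaviour of the stationary diffusion, which we also determine. A given haplotype has frequency below $\varepsilon$ with probability $(\log^{(H)}(1/\varepsilon))^{-\alpha+o(1)}$, for an explicit $\alpha$. Without recombination the same holds with $H=\ell-1$.
\end{abstract}

\section{Introduction}

Genetic samples, whenever they are taken, are drawn from the haplotype frequencies of a population. The complete history of those frequencies therefore limits what samples typed at the same loci can reveal about recombination. \citet{GJ} set out to find this limit by deriving the maximum likelihood estimator of the recombination rate $\rho$ from a continuously observed Wright--Fisher diffusion. For two loci their observed information is
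\begin{equation}\label{eq:GJ}
I_T=\int_0^T\sum_{i,j}\frac{(X_{ij}(t)-X_{i\cdot}(t)X_{\cdot j}(t))^2}{X_{ij}(t)}\dd t .
\end{equation}
They discovered that $I_T$ can explode when a haplotype is lost, and that $\rho$ is then known exactly. \citet{Jen} has since analysed the corresponding phenomenon for mutation. An infinite bound leaves the original question open, however. As Griffiths and Jenkins point out, the explosion is produced by frequencies too small to occur in a finite population, and a study of the long run is obstructed by our ignorance of the stationary distribution.

In this paper we address both difficulties. We work with $\ell\geq2$ diallelic loci, positive mutation rates, single crossovers, and selection of any polynomial form. For a Wright--Fisher population of size $N$ with a common crossover rate $\rho>0$, we find the stationary Fisher information $\cI_N$ per unit time as $N\to\infty$ (Theorem~\ref{thm:info}). Table~\ref{tab:main} gives some cases. An observer who was told of every crossover would have information of order $N$, so the frequencies alone lose only logarithmic factors, whatever the parameter values. Up to a factor $(\log^{(H)}N)^{o(1)}$, all of the information can be recovered by counting the reappearances of absent haplotypes, provided the mutation rates are known (Theorem~\ref{thm:est}).

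The logarithms come from the stationary distribution. At one locus, an allele has frequency below $\varepsilon$ with a probability which is a power of $\varepsilon$ \citep{Wri}. We show that this fails for every $\ell\ge2$: the probability is a power of an iterated logarithm of $1/\varepsilon$ (Theorem~\ref{thm:tail}). Informally, a rare haplotype which is being created at rate $\beta$ has frequency about $e^{-1/\beta}$. The cheapest way to make it very rare is to make its parents moderately rare, and the same applies to the parents in turn. Without recombination this chain produces $\ell-1$ logarithms. A crossover can double the number of assembled alleles in one step, so positive crossover rates, however small, reduce the number to $\lceil\log_2\ell\rceil$.

\begin{table}[t]
\centering
\begin{tabular}{c|cc|c}
\hline
& \multicolumn{2}{c|}{$\bbP(X_\bi\le1/n)$} & $\cI_n/n$\\
$\ell$ & $\rho=0$ & $\rho>0$ & $\rho>0$\\ \hline
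2 & $L_1^{-2\theta}$ & $L_1^{-2\theta}$ & $L_1^{-3-2\theta}$\\
3 & $L_2^{-3\theta}$ & $L_2^{-3\theta}$ & $L_1^{-1}L_2^{-3-3\theta}$\\
4 & $L_3^{-4\theta}$ & $L_2^{-2\theta}$ & $L_1^{-1}L_2^{-1-2\theta}$\\
5 & $L_4^{-5\theta}$ & $L_3^{-5\theta}$ & $L_1^{-1}L_2^{-1}L_3^{-1-5\theta}$\\
8 & $L_7^{-8\theta}$ & $L_3^{-2\theta}$ & $L_1^{-1}L_2^{-1}L_3^{-1-2\theta}$\\ \hline
\end{tabular}
\caption{\label{tab:main}The tail of a haplotype frequency in the stationary diffusion, and the information in a population of size $n$, when every mutation has rate $\theta/2$. Here $L_h=\log^{(h)}n$, and the last exponent in each entry is correct up to $o(1)$ as $n\to\infty$.}
\end{table}

The closest precedent for this hierarchy is due to \citet{Kes}, who showed that the number of alleles in the stepwise mutation model, which has no recombination, grows like the inverse of a tower of exponentials. For finitely many types, \citet{BT} studied the stationary equation near an edge of the simplex, and \citet{EM} analysed diffusions of Wright--Fisher type under the assumption that the inward drift is strictly positive on the boundary. That assumption fails here, and its failure is the source of our results. Expansions of the multi-locus sampling distribution \citep{JS,BS} concern large $\rho$ at a fixed sample size and do not reach the boundary. Our main tool is the familiar approximation of a rare type by a branching process with immigration \citep{Fel}, which \citet{Good} has applied to two-locus haplotypes. We give it an error bound strong enough to be iterated. The use of missing haplotypes to measure recombination from time series goes back at least to \citet{NL}.

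We proceed as follows. Section~\ref{sec:rare} sets out the model and proves two general estimates for rare haplotypes. Section~\ref{sec:boundary} derives the boundary behaviour of the stationary distribution and Section~\ref{sec:info} the information. The estimator is given in Section~\ref{sec:selection}, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Rare haplotypes at stationarity}\label{sec:rare}

\subsection{The model}

Let $E=\{0,1\}^\ell$ with $\ell\ge2$, and put $d=2^\ell$. For a haplotype $\bj\in E$, write $\bj^k$ for the \emph{neighbour} obtained by changing locus $k$. Write $x_{\bj_{\le k}}$ and $x_{\bj_{>k}}$ for the marginal frequencies of the two parts of $\bj$ on either side of the $k$th breakpoint. The diffusion has generator
\[
\cL=\frac12\sum_{\bj,\bu}x_\bj(\delta_{\bj\bu}-x_\bu)\partial_\bj\partial_\bu+\sum_\bj\mu_\bj(x)\partial_\bj,
\]
where
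\[
\mu_\bj(x)=\frac12\sum_{k=1}^\ell\bigl(\theta_{k,j_k}x_{\bj^k}-\theta_{k,1-j_k}x_\bj\bigr)+\sum_{k=1}^{\ell-1}\rho_k\bigl(x_{\bj_{\le k}}x_{\bj_{>k}}-x_\bj\bigr)+x_\bj s_\bj(x).
\]
Mutation towards allele $a$ at locus $k$ has rate $\theta_{k,a}/2>0$, and $\rho_k\ge0$. The $s_\bj$ are polynomials with $\sum_\bj x_\bj s_\bj(x)=0$ on the simplex, which covers diploid selection with arbitrary epistasis. These assumptions hold throughout.

Collecting the terms which contain $x_\bj$, we write
\begin{equation}\label{eq:drift}
2\mu_\bj(x)=\beta_\bj(x)+x_\bj\sigma_\bj(x).
\end{equation}
Here $\sigma_\bj$ is bounded, and the \emph{inflow} $\beta_\bj$ is a positive linear combination of monomials. These are $x_\bu$ for each neighbour $\bu$ of $\bj$, and $x_\bu x_\bv$ for each pair $\bu,\bv\ne\bj$ which yields $\bj$ by a crossover of positive rate. In the latter case $\bu\neq\bv$.

In the Wright--Fisher model of size $N$, the counts in the generation following state $x$ are multinomial with parameters $N$ and $x+\mu(x)/N$. One unit of time is $N$ generations. For large $N$ this is an irreducible Markov chain, with stationary distribution $\pi_N$. Let $\pi_\infty$ be any stationary distribution of the diffusion. From now on $X$ has law $\pi_N$ for some large $N\le\infty$, and we often drop the argument $X$ inside probabilities and expectations. Stationarity and a Taylor expansion give
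\begin{equation}\label{eq:stat}
|\bbE\,\cL f(X)|\le C\|f\|N^{-1/2},
\end{equation}
where $\|\cdot\|$ is the norm of $C^3([0,1]^E)$. Positive constants $c,C$ may depend on the model and on exponents which have been fixed, but never on $N$ or on the scale parameters $M$, $L$, $t$. We write $x(A)=\sum_{\bj\in A}x_\bj$, and $\log^{(0)}$ is the identity.

\subsection{Comparison with independent branching processes}

Let $G_a$ denote a Gamma variable of shape $a$ and unit scale, with $G_0=0$. For $0<t\le1$ define a vector $\tX$ whose coordinates are conditionally independent given $X$, with
\[
\tX_\bj=\frac t2\,G_{\beta_\bj(X)+\Pi_\bj},\qquad \Pi_\bj\sim\mathrm{Poisson}(2X_\bj/t).
\]
This is the result of running each haplotype for time $t$ as a branching diffusion with its inflow frozen. We show that $X$ and $\tX$ look alike at scales far smaller than $t$.

Given a \emph{resolution} $M$, put $[y]=\min(1,\max(y,1/M))$. For $A\subset[0,\infty)^E$, let $A^+$ be the set of $y$ for which some $x\in A$ has $1/4\le[y_\bj]/[x_\bj]\le4$ for all $\bj$.

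\begin{proposition}\label{prop:compare}
Let $3\le M\le N^{1/20}$, $L=\log M$, and let $\psi\ge0$ belong to $C^3$.
\begin{enumerate}[(i)]
\item For $\Lambda\in[0,M]^E$,
\[
\biggl|\bbE\bigl[\psi\,e^{-\langle\Lambda,X\rangle}\bigr]-\bbE\biggl[\psi\prod_\bj\Bigl(1+\frac{t\Lambda_\bj}2\Bigr)^{-\beta_\bj}\exp\Bigl(-\frac{\Lambda_\bj X_\bj}{1+t\Lambda_\bj/2}\Bigr)\biggr]\biggr|\le CtL^2\|\psi\|.
\]
\item For closed $A$,
\[
\bbE[\psi(X);X\in A]\le\bbE[\psi(X);\tX\in A^+]+CtL^{d+2}\|\psi\|,
\]
and the same holds with $X$ and $\tX$ exchanged in the two events.
\end{enumerate}
\end{proposition}

\begin{proof}
The product in (i) equals $\bbE[e^{-\langle\Lambda,\tX\rangle}\mid X]$. We prove (i), with an extra factor $\Omega^4$ on the right, for complex $\Lambda$ satisfying $0\le\operatorname{Re}\Lambda_\bj\le M$ and $|\Lambda_\bj|\le\Omega\operatorname{Re}\Lambda_\bj$, where $\Omega\geq1$. For $0\le s\le t$ set
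\[
\lambda_\bj=\frac{\Lambda_\bj}{1+s\Lambda_\bj/2},\qquad u=e^{-\langle\lambda,x\rangle},\qquad v=\psi(x)\prod_\bj(1+s\Lambda_\bj/2)^{-\beta_\bj(x)}.
\]
Then $\partial_s(uv)=\frac12uv\sum_\bj(\lambda_\bj^2x_\bj-\lambda_\bj\beta_\bj)$, and \eqref{eq:drift} gives
\[
(\cL-\partial_s)(uv)=-\frac{uv}2\Bigl(\langle\lambda,x\rangle^2+\sum_\bj\lambda_\bj x_\bj\sigma_\bj\Bigr)+u\cL v-u\sum_{\bj,\bu}\lambda_\bj x_\bj(\delta_{\bj\bu}-x_\bu)\partial_\bu v.
\]
On the right, $\lambda_\bj$ appears only in the combination $\lambda_\bj x_\bj$. Since $1/\lambda_\bj=1/\Lambda_\bj+s/2$ when $\Lambda_\bj\neq0$, we have $|\lambda_\bj|\le\Omega\operatorname{Re}\lambda_\bj$, so $|u|\le\exp(-\sum_\bj|\lambda_\bj|x_\bj/\Omega)$. Also $|1+s\Lambda_\bj/2|\ge1$ and $|\log(1+s\Lambda_\bj/2)|\le C\Omega L$, so derivatives of $v$ of order $r\leq 3$ are at most $C(\Omega L)^r\|\psi\|$. The right-hand side is therefore bounded by $C\Omega^4L^2\|\psi\|$. By \eqref{eq:stat},
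\[
|\bbE\cL(uv)|\le C\Omega^3M^3N^{-1/2}\|\psi\|\le C\Omega^3\|\psi\|.
\]
Hence $|\partial_s\bbE[uv]|\le C\Omega^4L^2\|\psi\|$, and we integrate over $s$.

For (ii), fix a smooth nonincreasing $\phi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $n=\lfloor\log_2M\rfloor$. The functions
\[
1-\phi(y),\qquad \phi(2^{r-1}y)-\phi(2^ry)\quad(1\le r\le n),\qquad\phi(2^ny)
\]
form a partition of unity, and $[y]$ varies by a factor of at most $4$ on each support. Their tensor products form a partition of unity on $[0,\infty)^E$ with $O(L^d)$ members. As $e^y\phi(y)$ extends to a smooth function of compact support on the real line, Fourier inversion gives $\phi(y)=\int e^{-(1+\mathrm i\omega)y}\check\phi(\omega)\dd\omega$ for $y\geq0$, with $\check\phi$ rapidly decreasing. The complex form of (i) then shows that $|\bbE[\psi(X)(F(X)-F(\tX))]|\le CtL^2\|\psi\|$ for each member $F$. The sum of the members whose support meets $A$ lies between $\bbI_A$ and $\bbI_{A^+}$, which proves (ii).
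\end{proof}

For bounded $a$, the density of $G_a$ on $(0,1]$ lies between two constant multiples of $ay^{a-1}$. Also $G_a$ is stochastically increasing in $a$. Thus, for $y\le t/2$ and fixed $C_0>1$,
\begin{align}
\bbP(\tX_\bj\le y\mid X)&\le C(2y/t)^{\beta_\bj},\label{eq:g1}\\
\bbP(y/C_0\le\tX_\bj\le y\mid X)&\le C\beta_\bj(2y/t)^{\beta_\bj}+2y/t,\label{eq:g2}
\end{align}
where the last term accounts for $\Pi_\bj\ge1$.

\subsection{Near a monomorphic population}

Fix a target haplotype $\bi$, and identify each haplotype with the set of loci at which it agrees with $\bi$. The target is then $\{1,\dots,\ell\}$ and its opposite is $\emptyset$. Put $\theta_k=\theta_{k,i_k}$, and let $p_k=\sum_{\bj\ni k}x_\bj$ be the frequency of the target allele at locus $k$.

\begin{proposition}\label{prop:corner}
\begin{enumerate}[(i)]
\item For $N^{-1/20}\le\delta_k\le1$,
\[
\bbP(p_k\le\delta_k\text{ for all }k)\le C\prod_k\delta_k^{\theta_k}+CN^{-1/3}.
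\]
\item Fix $\eta>0$. For $\Lambda\in[0,N^{1/20}]^E$ with $\Lambda_\emptyset=0$,
\[
\bbE\,e^{-\langle\Lambda,X\rangle}\ge c\,(1+\max_\bj\Lambda_\bj)^{-\eta}\prod_k(1+\Lambda_{\{k\}})^{-\theta_k}-CN^{-1/3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $A$ consists of the haplotypes meeting a set $R$ of loci, then mutation into $A$ and \eqref{eq:drift} give $2\sum_{\bj\in A}\mu_\bj\ge\sum_{k\in R}\theta_k-C_1x(A)$ for a constant $C_1$. Let $\lambda_k(s)$ solve $\lambda'=-\lambda(\lambda+C_1)/2$ from $\lambda_k(0)=1/\delta_k$. Put $\lambda_\bj=\max_{k\in\bj}\lambda_k$ and $\lambda_\emptyset=0$; these solve the same equation. Each level set $\{\bj:\lambda_\bj>y\}$ is a set $A$ of the above form. Integrating over $y$ gives $2\langle\lambda,\mu\rangle\ge\sum_k\theta_k\lambda_k-C_1\langle\lambda,x\rangle$. Thus $u=e^{-\langle\lambda,x\rangle}$ satisfies
\[
\partial_su\ge\cL u+\tfrac12u\sum_k\theta_k\lambda_k.
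\]
Take expectations, use \eqref{eq:stat}, and integrate over $s\in[0,1]$. Since
\[
\tfrac12\int_0^1\lambda_k\dd s=\log\frac{1/\delta_k+C_1}{\lambda_k(1)+C_1}\qquad\text{and}\qquad\lambda_k(1)\le2,
\]
we find $\bbE u\le C\prod_k\delta_k^{\theta_k}+CN^{-1/3}$ at $s=0$. On the event in (i), $u\ge e^{-\ell}$ at $s=0$.

(ii) For small $\kappa>0$ let $y=(x_\emptyset-1+\kappa)_+$ and $\psi=y^4$. We first show that $\bbE\psi\ge c$ for all large $N$. By compactness and \eqref{eq:stat}, it suffices to show $\bbE\psi>0$ under any law for which $\bbE\cL f=0$ for all polynomials $f$. The equations $\bbE\mu_\bj=0$ give $\bbE X_\bj\ge c\,\bbE X_{\bj^k}$, so the moments $m_n=\bbE X_\emptyset^n$ are positive. Taking $f=x_\emptyset^n$ gives $(n-1)(m_{n-1}-m_n)\le Cm_{n-1}$. So $m_n$ decays at most polynomially, and the essential supremum of $X_\emptyset$ is $1$, as required.

Next, $\cL\psi=6x_\emptyset(1-x_\emptyset)y^2+4\mu_\emptyset y^3$ is nonnegative for $y\le c\kappa$, and hence $\cL\psi\ge-C\psi/\kappa$ everywhere. Let $\lambda_\bj$ solve $\lambda'=-(1-\kappa)\lambda^2/2$ from $\Lambda_\bj$, and put $u=e^{-\langle\lambda,x\rangle}$. On the support of $\psi$ we have $\langle\lambda,x\rangle^2\le\kappa\sum_\bj\lambda_\bj^2x_\bj$. There we also have $2\mu_\bj\le\beta^0_\bj+C\kappa$ for $\bj\ne\emptyset$, where $\beta^0_{\{k\}}=\theta_k$ and $\beta_\bj^0=0$ for $|\bj|\ge2$. The cross term in $\cL(u\psi)$ is $4y^3x_\emptyset\langle\lambda,x\rangle u\ge0$. Therefore
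\[
\partial_s(u\psi)\le\cL(u\psi)+\Bigl(\frac C\kappa+\frac12\sum_\bj\lambda_\bj(\beta^0_\bj+C\kappa)\Bigr)u\psi,
\]
with $C$ independent of $\kappa$. Integrate as before, using $\frac12\int_0^1\lambda_\bj\dd s\le(1-\kappa)^{-1}\log(1+\Lambda_\bj)$ and the bound $u\ge e^{-4}$ at $s=1$. This gives (ii) when $\kappa$ is small enough.
\end{proof}

\section{Boundary behaviour of the stationary distribution}\label{sec:boundary}

\subsection{Assembling a haplotype}

For $B\subset E$, let $\Phi(B)$ consist of $B$ together with everything obtainable from its members by one mutation or one crossover of positive rate. Define the \emph{height}
\[
H=\max\{h:\bi\notin\Phi^h(\{\emptyset\})\}\ge1,
\]
which is the same for all targets. For a set $P$ of loci put $B_P=\{\emptyset\}\cup\{\{k\}:k\in P\}$. Call $P$ \emph{deficient} if $\bi\notin\Phi^H(B_P)$, and define
\begin{equation}\label{eq:alpha}
\alpha=\alpha(\bi)=\min_{P\text{ deficient}}\ \sum_{k\notin P}\theta_k.
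\end{equation}
The empty set is deficient. The set of all loci is not, since then $B_P=\Phi(\{\emptyset\})$. So $0<\alpha<\infty$. Note that $\Phi(B_P)$ consists of $\emptyset$, all singletons, and all pairs meeting $P$.

\begin{proposition}\label{prop:comb}
\begin{enumerate}[(i)]
\item If every $\rho_k$ is zero, then $H=\ell-1$ and $\alpha=\sum_k\theta_k$.
\item If every $\rho_k$ is positive, then $H=\lceil\log_2\ell\rceil$. A set $P$ is deficient if and only if there do not exist $\ell-2^{H-1}$ disjoint pairs of adjacent loci, each meeting $P$. If also $\theta_k=\theta$ for all $k$, then $\alpha=(2^H-\ell+2)\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) each step adds at most one locus, so only $P=\emptyset$ is deficient.

For (ii), let $B$ be $\Phi(B_P)$, possibly with one further pair of adjacent loci added. (This option is needed in Section~\ref{sec:lower}.) Let $v_B(\bj)$ be the least number of members of $B$ with union $\bj$, each lying wholly to the left of the next. Removing loci does not increase $v_B$. The product of a crossover therefore has value at most the sum of the values of its parents. Moreover
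\begin{equation}\label{eq:add}
v_B(\bj\cup\{k\})\le v_B(\bj)+1.
\end{equation}
This is clear unless $a<k<b$ for some piece $\{a,b\}$. That piece is not adjacent, so it meets $P$, and we can replace it by $\{a,k\},\{b\}$ or by $\{a\},\{k,b\}$. Conversely, $2^r$ ordered pieces can be joined in $r$ rounds of crossovers. Hence
\begin{equation}\label{eq:value}
\Phi^r(B)=\{\bj:v_B(\bj)\le2^r\}.
\end{equation}
For $B=\Phi(B_P)$, the value $v_B(\bi)$ is $\ell$ minus the largest number of disjoint adjacent pairs meeting $P$. This gives both $H$ and the description of deficient sets.

Finally put $n=\ell-2^{H-1}\le\ell/2$. The set $\{1,\dots,2n-2\}$ is deficient. Suppose $|P|\ge2n-1$. If $\ell$ is even, or if $P$ omits an odd-numbered locus, then $P$ can be covered by disjoint adjacent pairs, and at least $n$ of them meet $P$. Otherwise every adjacent pair meets $P$. In either case $P$ is not deficient, so $\alpha=(\ell-2n+2)\theta$.
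\end{proof}

We next express $\Phi$ in terms of frequencies. Let $\cF$ be the class of formulas built from the monomials $x_\bu$ and $x_\bu x_\bv$ ($\bu\ne\bv$) by finitely many maxima and minima. For $f\in\cF$, obtain $\hat f$ by replacing each $x_\bu x_\bv$ with $\min(x_\bu,x_\bv)$. Then $\hat f^2\le f\le\hat f$ on $[0,1]^E$. Let $b_\bj\in\cF$ be the maximum of $x_\bj$ and the monomials of $\beta_\bj$, so that $b_\bj$ is comparable to $x_\bj+\beta_\bj$. Define
\[
\cR f(x)=\hat f\bigl((b_\bj(x))_{\bj\in E}\bigr),\qquad f_0(x)=x_\bi,\qquad f_h=\cR^hf_0.
\]
Note that $\cR f\in\cF$ and $f_1=b_\bi$. If $B=\{\bj:y_\bj>\delta\}$ then $\{\bj:\hat b_\bj(y)>\delta\}=\Phi(B)$. By induction,
\begin{equation}\label{eq:boolean}
\widehat{\cR^hf}(y)>\delta\quad\Longleftrightarrow\quad\hat f(\bbI_{\Phi^h(B)})=1.
\end{equation}

Say that $B$ \emph{dominates} $B'$ if each member of $B'$ is a subset of a member of $B$. In that case $\Phi(B)$ dominates $\Phi(B')$, because crossovers and mutations which add a locus can be copied on the supersets.

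\begin{lemma}\label{lem:base}
If $f_H(x)\le\delta<1/d$, then $P=\{k:p_k>d\delta\}$ is deficient. Consequently $\bbP(f_H\le\delta)\le C\delta^\alpha+CN^{-1/3}$ for $\delta\ge N^{-1/20}$.
\end{lemma}

\begin{proof}
Let $B=\{\bj:b_\bj(x)>\delta\}$. By \eqref{eq:boolean}, $\bi\notin\Phi^{H-1}(B)$. Whenever $x_\bj>\delta$, all the sets $\bj\cup\{k\}$ belong to $B$. At least one such $\bj$ exists, and each locus of $P$ belongs to one. Thus $B$ dominates $\Phi(B_P)$, and $\bi\notin\Phi^H(B_P)$. The second claim follows from Proposition~\ref{prop:corner}(i), summed over deficient sets.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $f\in\cF$, $a\in(0,1]$, $\eta\in(0,1/2)$ and $K>0$. For large $M\le N^{1/20}$ and $L=\log M$,
\[
\bbP\bigl(f\le M^{-a},\ \cR f>\tfrac12L^{\eta-1}\bigr)\le CL^{-K}.
\]
\end{lemma}

\begin{proof}
On this event $\hat f(X)\le M^{-a/2}$ while $\hat f(b(X))>\frac12L^{\eta-1}$. So some $\bj$ has $X_\bj\le M^{-a/2}$ and $b_\bj>\frac12L^{\eta-1}$, and therefore $\beta_\bj\ge2cL^{\eta-1}$. Take a smooth $\psi$ between the indicators of $\{\beta_\bj\ge2cL^{\eta-1}\}$ and $\{\beta_\bj\ge cL^{\eta-1}\}$, with $\|\psi\|\le CL^3$. Proposition~\ref{prop:compare}(ii) with $t=L^{-K-d-5}$, together with \eqref{eq:g1}, bounds the probability for this $\bj$ by
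\[
C(8M^{-a/2}/t)^{cL^{\eta-1}}+CL^{-K}.
\]
The first term is at most $C\exp(-c'L^\eta)$.
\end{proof}

\subsection{The tail of a haplotype frequency}

\begin{theorem}\label{thm:tail}
For any $\rho_1,\dots,\rho_{\ell-1}\ge0$, every stationary distribution of the diffusion satisfies
\[
\bbP(X_\bi\le\varepsilon)=\bigl(\log^{(H)}(1/\varepsilon)\bigr)^{-\alpha(\bi)+o(1)}\qquad\text{as }\varepsilon\to0.
\]
\end{theorem}

\begin{proof}
Put $L_h=\log^{(h)}(1/\varepsilon)$, and apply Lemma~\ref{lem:step} to $f_h$ with $M=L_h$ and $a=1/2$, for $h=0,\dots,H-1$. Outside an event of probability $O(L_H^{-K})$, the inequality $X_\bi\le\varepsilon$ implies successively $f_1\le L_1^{\eta-1},\dots,f_H\le L_H^{\eta-1}$. Since $\eta$ and $K$ are arbitrary, Lemma~\ref{lem:base} gives the upper bound.

For the lower bound let $P$ attain the minimum in \eqref{eq:alpha}, and put
\[
A_h=E\setminus\Phi^h(B_P),\qquad F_h(M)=\bbE\,e^{-MX(A_h)}.
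\]
If $\bj\in A_h$, each monomial of $\beta_\bj$ has a factor from $A_{h-1}$, so $\beta_\bj(x)\le Cx(A_{h-1})$. Fix $K>\alpha+3$. Proposition~\ref{prop:compare}(i) with $L=\log M$ and $t=L^{-K}$ gives
\begin{equation}\label{eq:Fh}
F_h(M)\ge\bbE\exp\bigl(-2L^KX(A_h)-CLX(A_{h-1})\bigr)-CL^{2-K}.
\end{equation}
The set $A_1$ contains no singletons, and the singletons in $A_0$ are those outside $P$. So Proposition~\ref{prop:corner}(ii) gives $F_1(M)\ge L^{-\alpha-o(1)}$. For $h\ge2$, \eqref{eq:Fh} gives $F_h(M)\ge F_{h-1}(3L^K)-CL^{2-K}$, and by induction $F_h(M)\ge(\log^{(h)}M)^{-\alpha-o(1)}$. Finally $\bi\in A_H$, so $\bbP(X_\bi\le\varepsilon)\ge F_H(\varepsilon^{-2})-e^{-1/\varepsilon}$.
\end{proof}

Neither $H$ nor $\alpha$ depends on selection, and they depend on the crossover rates only through which of them are positive. Put $\alpha_*=\min_\bi\alpha(\bi)$.

\begin{corollary}
A sample of size $n$ from the stationary diffusion lacks at least one haplotype with probability $(\log^{(H)}n)^{-\alpha_*+o(1)}$.
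\end{corollary}

\begin{proof}
For $n\ge2$ we have $\frac12\bbP(X_\bi\le n^{-2})\le\bbE(1-X_\bi)^n\le\bbP(X_\bi\le n^{-1/2})+e^{-\sqrt n}$.
\end{proof}

The sample size needed to see every haplotype with probability $1-p$ is thus a tower of $H$ exponentials topped by $p^{-1/\alpha_*+o(1)}$, as $p\to0$.

\subsection{Linkage disequilibrium}

For the rest of the paper we assume $\rho_1=\dots=\rho_{\ell-1}=\rho>0$, so that $H=\lceil\log_2\ell\rceil$. Put
\[
a_\bj(x)=\frac{\partial\mu_\bj}{\partial\rho}=\sum_k\bigl(x_{\bj_{\le k}}x_{\bj_{>k}}-x_\bj\bigr).
\]
The observed information of the diffusion accumulates at rate $\sum_\bj a_\bj^2/X_\bj$. For $\ell=2$ this is the integrand in \eqref{eq:GJ}, which \citet{GJ} proposed as a new summary of linkage disequilibrium. At stationarity it has no finite moment of any positive order.

\begin{corollary}
In the stationary diffusion, $\bbP(\sum_\bj a_\bj^2/X_\bj>z)=(\log^{(H)}z)^{-\alpha_*+o(1)}$ as $z\to\infty$.
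\end{corollary}

\begin{proof}
The $a_\bj$ are bounded, so Theorem~\ref{thm:tail} gives the upper bound. For the lower bound, choose $\bi$ attaining $\alpha_*$ and cut it into two intervals, each of at most $2^{H-1}$ loci. If both have marginal frequency above $z^{-1/8}$, and $X_\bi\le z^{-2}$, then $a_\bi^2/X_\bi>z$ for large $z$. It is therefore enough to show, for each such interval $I$ and $f=\max_{\bj\supset I}x_\bj$, that
\[
\bbP(f\le z^{-1/8})\le C(\log^{(H-1)}z)^{-c}.
\]
For $H=1$ this follows from Proposition~\ref{prop:corner}(i). Otherwise, by Lemma~\ref{lem:step}, we may suppose that $\cR^{H-1}f\le\delta^2$, where $\delta=(\log^{(H-1)}z)^{-1/4}$. By \eqref{eq:boolean} and \eqref{eq:value}, the set $\{\bj:X_\bj>\delta\}$ cannot then dominate the singletons. So $p_k\le d\delta$ for some $k$, and Proposition~\ref{prop:corner}(i) applies again.
\end{proof}

\section{Information in a finite population}\label{sec:info}

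\subsection{The information rate}

Suppose the haplotype counts are observed in every generation. From the multinomial likelihood, the stationary Fisher information about $\rho$ per unit time is
\begin{equation}\label{eq:IN}
\cI_N=\bbE\sum_\bj\frac{a_\bj(X)^2}{X_\bj+\mu_\bj(X)/N},
\end{equation}
with the convention $0/0=0$. The chain is finite and irreducible, and its transition probabilities are smooth in $\rho>0$ with constant support. By standard theory \citep{Bil,Rou}, $1/(T\cI_N)$ is then the smallest asymptotic variance of a regular estimator as the observation time $T$ tends to infinity.

\begin{theorem}\label{thm:info}
Suppose $\rho_1=\dots=\rho_{\ell-1}=\rho>0$. Let $H=\lceil\log_2\ell\rceil$ and $L_h=\log^{(h)}N$. Then, as $N\to\infty$,
\[
\cI_N=\frac N{L_1L_2\cdots L_H}\,L_H^{-\gamma+o(1)},\qquad
\gamma=\begin{cases}\alpha_*+2,&\ell=2,3,\\ \alpha_*,&\ell\ge4.\end{cases}
\]
\end{theorem}

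The formula can be understood as follows. A haplotype with inflow $\beta$ is absent with probability about $N^{-\beta}$, and while it is absent its creations can be counted, at a rate of order $N\beta$. The product is largest when $\beta$ is of order $1/L_1$. This requires the log-frequency of a parent to fall in a bounded window near $-L_2$. That has probability at best of order $1/L_2$, attained when the inflow of the parent is of order $1/L_2$, and so on.

For the proof, split the inflow into its two sources,
\[
\beta_\bj=\nu_\bj+2\rho g_\bj,\qquad\nu_\bj=\sum_k\theta_{k,j_k}x_{\bj^k},
\]
and note that $a_\bj=g_\bj+O(x_\bj)$. Fix a small $\eta>0$.

\subsection{Upper bound}

Fix any target $\bi$. Put $\chi=1$ if $\ell\ge4$, and $\chi=\sum_kp_k^2$ if $\ell\le3$. Then
\begin{equation}\label{eq:chi}
g_\bi^2/\beta_\bi\le C\chi\beta_\bi.
\end{equation}
For $\ell\ge4$ this is immediate. For $\ell\le3$, every crossover takes $\ell-1$ loci from one parent. In each monomial of $g_\bi$, one parent is therefore a neighbour of $\bi$ and the other carries a target allele, so $g_\bi\le C\nu_\bi\max_kp_k$. Define
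\[
J_h(L)=\sum_\bj\bbE\bigl[\chi\beta_\bj e^{-L\beta_\bj/3};\ f_h\le L^{\eta-1}\bigr].
\]

\begin{lemma}\label{lem:local}
Fix $K>0$, let $M$ be large, and put $L=\log M$.
\begin{enumerate}[(i)]
\item If $M\le N^{1/20}$, then $\bbE[\chi\beta_\bi;X_\bi\le1/M]\le CJ_1(L)+CL^{-K}$.
\item If $M\le N^{1/40}$, $h<H$, and $m$ is a monomial of some $\beta_\bj$, then
\[
\bbE\bigl[\chi;\ \tfrac12\le Mm\le1,\ f_h\le M^{-1/6}\bigr]\le CJ_{h+1}(L)+CL^{-K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) set $h=0$. As $f_{h+1}$ is Lipschitz, there is a smooth $\psi$ between the indicators of $\{f_{h+1}\le\frac12L^{\eta-1}\}$ and $\{f_{h+1}\le L^{\eta-1}\}$, with $\|\psi\|\le CL^3$. By Lemma~\ref{lem:step}, inserting $\psi$ in either expectation costs $O(L^{-K})$. Take $t=L^{-K-d-5}$. Part (i) follows from \eqref{eq:g1} and Proposition~\ref{prop:compare}(ii), applied with weight $\chi\beta_\bi\psi$.

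For (ii), drop the condition on $f_h$ and apply Proposition~\ref{prop:compare}(ii) with weight $\chi\psi$ at resolution $M^2$. We must bound the conditional probability that $1/32\le Mm([\tX])\le16$. On this event some factor $\tX_\bu$ of the monomial lies in $[1/(32M),16M^{-1/2}]$. Given $X$ and the other factor, if there is one, $\tX_\bu$ is confined to a subinterval whose endpoints have bounded ratio. The factors are conditionally independent, so by \eqref{eq:g2} the probability is at most $C\sum_\bu\beta_\bu e^{-L\beta_\bu/3}+M^{-1/3}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:info}]
We claim that, for $1\le h\le H$ and large $L\le\log N$,
\begin{equation}\label{eq:J}
J_h(L)\le C\,\frac{(\log^{(H-h)}L)^{-(1-\eta)\gamma}}{\prod_{r=0}^{H-h}\log^{(r)}L}.
\end{equation}
For $h=H$, use $\beta e^{-L\beta/3}\le3/L$ and Lemma~\ref{lem:base}. When $\ell\le3$ only the empty set is deficient, so that lemma also gives $\chi\le CL^{2(\eta-1)}$ on $\{f_H\le L^{\eta-1}\}$.

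For $h<H$, decompose the $\bj$th term of $J_h(L)$ according to the largest monomial $m$ of $\beta_\bj$ and the power of two $M$ for which $\frac12<Mm\le1$. There $\beta_\bj e^{-L\beta_\bj/3}\le CM^{-1}e^{-cL/M}$. Values of $M$ outside $[L^{1/2},L^3]$ contribute $O(L^{-3})$, which is negligible. For the others $f_h\le L^{-1/2}\le M^{-1/6}$, so Lemma~\ref{lem:local}(ii) applies. The sum of $M^{-1}e^{-cL/M}$ over powers of two is $O(1/L)$. Hence
\[
J_h(L)\le\frac CL\Bigl(\max_{L^{1/2}\le M\le L^3}J_{h+1}(\log M)+(\log L)^{-K}\Bigr),
\]
and \eqref{eq:J} follows by downward induction, with $K>\gamma+1$.

Now take $M=N^{1/20}$. The denominator in \eqref{eq:IN} is at least $(X_\bj+\beta_\bj/N)/2$. By \eqref{eq:chi}, the term of \eqref{eq:IN} with $\bj=\bi$ is at most
\[
CM+CN\,\bbE[\chi\beta_\bi;X_\bi\le1/M].
\]
Apply Lemma~\ref{lem:local}(i) and \eqref{eq:J}, sum over $\bi$, and let $\eta\to0$.
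\end{proof}

\subsection{Lower bound}\label{sec:lower}

Put
\[
q_\bj=\frac{g_\bj^2}{g_\bj+\nu_\bj},\qquad Q_N=\sum_\bj\bbE[q_\bj;X_\bj=0].
\]
Keeping only the absent haplotypes in \eqref{eq:IN} gives $\cI_N\ge cNQ_N$. It therefore suffices to prove
\begin{equation}\label{eq:Q}
Q_N\ge\frac{L_H^{-\gamma-o(1)}}{L_1\cdots L_H}.
\end{equation}
We build the required event one scale at a time. A partition $E=U\cup\{\be\}\cup D$ is called \emph{pivotal} for $f\in\cF$ if $\hat f(\bbI_U)=0$ and $\hat f(\bbI_{U\cup\{\be\}})=1$.

\begin{lemma}\label{lem:tune}
Fix a pivotal partition for $f\in\cF$, a nonnegative polynomial $\omega$, and $K\ge10$. Put $K'=K+d+3$. Let $M\le\log N$ be large, $L=\log M$, and $1\le W\le L^{1/2}$. Define the events
\begin{align*}
\Gamma&=\bigl\{b_\bj\ge1/(WL)\text{ for }\bj\notin D;\quad b_\bj\le32/L\text{ and }X_\bj\le L^{-K'}\text{ for }\bj\notin U\bigr\},\\
\Gamma'&=\bigl\{1/32\le Mf\le32;\quad b_\bj\ge M^{-1/4}\text{ for }\bj\notin D;\quad X_\bj\le M^{-K}\text{ for }\bj\in D\bigr\}.
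\end{align*}
Then $\bbE[\omega;\Gamma']\ge cW^{-d}L^{-1}\bbE[\omega;\Gamma]-L^{-K}$, with $c$ independent of $W$.
\end{lemma}

\begin{proof}
We may assume $\Gamma$ is nonempty. On $\Gamma$ we have $b_\be\ge1/(WL)>L^{-K'}\geq X_\be$. So $c/(WL)\le\beta_\be\le C/L$, and some monomial of $\beta_\be$ has all its factors in $U$. Take $t=L^{-K'}$ and condition on a value of $X$ in $\Gamma$. For $\bj\notin U$ we have $\Pi_\bj=0$ with probability at least $e^{-2}$. The bounds on the Gamma density now give the following.
\begin{enumerate}[(a)]
\item For $\bj\in D$, $\tX_\bj\le M^{-K-1}$ with probability at least $c$, because $\beta_\bj\le C/L$.
\item For $\bj\in U$, $\tX_\bj\ge M^{-1/10}$ with probability at least $c/W$. Indeed, if $X_\bj\ge1/(WL)$ then $\Pi_\bj\ge1$ with probability tending to one. Otherwise $\beta_\bj\ge a:=c/(WL)$, and $\bbP(G_a\ge M^{-1/11})\ge c(1-M^{-a/11})\ge c/W$.
\item For $M^{-1}\le y\le M^{-9/10}$, $\tX_\be\in[y,2y]$ with probability at least $c/(WL)$.
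\end{enumerate}
Suppose the events in (a) and (b) occur. Put $z_\bj=\min(\tX_\bj,1)$ and consider $z_\be\in[M^{-1},M^{-1/2}]$. Write $f$ as a maximum of minima of monomials. Any minimum involving a variable from $D$ is at most $M^{-K-1}$. Since the partition is pivotal, at least one other minimum exists, and each of these involves $\be$. Monomials with all factors in $U$ are at least $M^{-1/5}$. It follows that $f(z)=z_\be\xi$, where $\xi\in[M^{-1/10},1]$ depends only on the coordinates in $U$. By (c) and conditional independence, the event
\[
\bigl\{1\le Mf(z)\le2;\quad z_\bj\ge M^{-1/10}\text{ on }U;\quad z_\bj\le M^{-K-1}\text{ on }D\bigr\}
\]
has conditional probability at least $cW^{-d}/L$.

Transfer this event from $\tX$ to $X$ by Proposition~\ref{prop:compare}(ii), with weight $\omega$ and resolution $M^{K+1}$. The error is at most $CtL^{d+2}\le L^{-K}$. Coordinates outside $D$ change by a factor of at most $4$, and those in $D$ remain at most $4M^{-K-1}$. Since $\beta_\be$ has a monomial with all factors in $U$, the resulting event is contained in $\Gamma'$.
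\end{proof}

The last step passes from a small frequency to complete absence.

\begin{lemma}\label{lem:absent}
Fix $C_0>0$, $K\ge10$, and a nonnegative Lipschitz function $q$. With $L=\log N$,
\[
\bbE[q;X_\bi=0]\ge c\,\bbE\bigl[q;\ \beta_\bi\le C_0/L,\ X_\bi\le L^{-K}\bigr]-CL^{-K/2}.
\]
\end{lemma}

\begin{proof}
Run the chain for $r=\lfloor NL^{-K}\rfloor$ generations. By Doob's inequality, its greatest displacement has mean at most $CL^{-K/2}$ from any initial state. By stationarity it therefore suffices to show that, from any state in the event on the right, $\bi$ is absent in generation $r$ with probability at least $c$.

Let $n_k$ be the count of $\bi$ in generation $k$, and let $\tau$ be the first generation with $\beta_\bi>2C_0/L$. The displacement bound gives $\bbP(\tau<r)\le CL^{1-K/2}$. For $0\leq z\leq N$ we have $(1-z/N)^N\ge e^{-z}-1/N$. With \eqref{eq:drift} this shows that, for $u\in[0,1]$ and on $\{\tau>k\}$,
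\[
\bbE\bigl[(1-u)^{n_{k+1}}\mid\text{generations }0,\dots,k\bigr]\ge e^{-C_0u/L}e^{-un_k}-C/N.
\]
Set $u_0=1$ and $u_{k+1}=1-e^{-u_k}$. The inequality $1-e^{-u}\le u/(1+u/2)$ gives $u_k\le2/(k+2)$. Iterating backwards from generation $r$,
\[
\bbP(n_r=0)\ge\exp\Bigl(-\frac{C_0}L\sum_{k<r}u_k\Bigr)(1-u_r)^{n_0}-\bbP(\tau<r)-Cr/N.
\]
Here $\sum_{k<r}u_k\le2L$ and $n_0\le r$, so the first term is at least $e^{-2C_0-2}$. The other two tend to zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:info}]
Choose $\bi$ and a deficient set $P$ attaining $\alpha_*$. The function $q_\bi$ is Lipschitz. By Lemma~\ref{lem:absent}, \eqref{eq:Q} will follow if, for a fixed large $K$ and every small $\eta$,
\begin{equation}\label{eq:goal}
\bbE\bigl[q_\bi;\ \beta_\bi\le C/L_1,\ X_\bi\le L_1^{-K}\bigr]\ge\frac{L_H^{-\gamma-O(\eta)}}{L_1\cdots L_H}.
\end{equation}

\emph{The initial event.} Let $L=L_H$ and fix a large $K_0$. Consider the event
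\[
\bigl\{X_{\{k\}}\le1/L\text{ for }k\notin P;\quad X_\bj\le L^{-K_0}\text{ for }|\bj|\ge2\bigr\}.
\]
It has probability at least $L^{-\alpha_*-o(1)}$. To see this, apply Proposition~\ref{prop:corner}(ii) with $\Lambda_\bj$ equal to $(\log L)^2$ divided by the stated bound on $X_\bj$, and zero if no bound is stated. Off the event, $e^{-\langle\Lambda,X\rangle}\le e^{-(\log L)^2}$. On the event, $p_k\le X_{\{k\}}+dL^{-K_0}$. So by Proposition~\ref{prop:corner}(i), the part of it on which some $X_{\{k\}}<L^{-1-\eta}$ has probability $O(L^{-\alpha_*-c\eta})$. Remove this part and call the remainder $\Gamma_0$. Then $\bbP(\Gamma_0)\ge L^{-\alpha_*-o(1)}$.

If $\ell=2$ then $H=1$ and $P=\emptyset$. On $\Gamma_0$ we have $\beta_\bi\le C/L$ and $q_\bi\ge cL^{-3-4\eta}$, which proves \eqref{eq:goal}. Now assume $\ell\ge3$.

\emph{The first partition.} Pick $k\notin P$. By optimality $P\cup\{k\}$ is not deficient, so $\bi$ can be cut into at most $2^{H-1}$ pieces, each a singleton or an adjacent pair meeting $P\cup\{k\}$. As $P$ is deficient, exactly one piece $\be$ is a pair not meeting $P$. Put
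\[
U=\Phi(B_P),\qquad B^*=U\cup\{\be\},\qquad D=E\setminus B^*.
\]
By \eqref{eq:value} and \eqref{eq:boolean}, this partition is pivotal for $f_{H-1}$. On $\Gamma_0$, each $\bj\in B^*$ is a singleton or the neighbour of one, so $b_\bj\ge L^{-1-\eta}$. Each $\bj\notin U$ has $|\bj|\ge2$, and every monomial of $b_\bj$ has a factor outside $B_P$, so $b_\bj\le1/L$. Thus $\Gamma_0$ is contained in the event $\Gamma$ of Lemma~\ref{lem:tune}, with $M=L_{H-1}$ and $W=L^\eta$, provided $K_0$ is large enough.

\emph{Iteration.} Suppose that $\Gamma'$ holds for $f=f_h$ and $M=L_h$, with $h\ge2$. List the haplotypes in decreasing order of $b_\bj(X)$. Let $\bar\be$ be the last entry of the shortest initial segment $S$ with $\hat f_{h-1}(\bbI_S)=1$. Let $\bar U$ and $\bar D$ be the entries before and after $\bar\be$. This partition is pivotal for $f_{h-1}$, and
\[
b_{\bar\be}=f_h\in[1/(32L_h),32/L_h].
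\]
Every $\bj\notin\bar U$ has $b_\bj\le32/L_h<L_h^{-1/4}$, and so belongs to $D$. Hence the event $\Gamma$ holds for the new partition, with $M=L_{h-1}$ and $W=32$, provided the exponent $K$ of the current stage is at least the exponent $K'$ of the next. We arrange this by choosing the exponents from the last stage backwards, all larger than $\gamma+10$. Moreover, each $\bj\notin\Phi(E\setminus D)$ has $b_\bj\le L_h^{-K}<b_{\bar\be}$, so
\begin{equation}\label{eq:nest}
E\setminus\bar D\subset\Phi(E\setminus D).
\end{equation}
There are boundedly many partitions, so one of them occurs on a fixed proportion of $\Gamma'$. We continue with that one.

After $H-1$ applications of Lemma~\ref{lem:tune} with $\omega=1$, we reach an event $\Gamma'$ for $f_1=b_\bi$ and $M=L_1$, with
\[
\bbP(\Gamma')\ge\frac{L_H^{-\alpha_*-O(\eta)}}{L_2\cdots L_H}.
\]
On this event $b_\bi$ is comparable to $1/L_1$. So $\bi\in D$, $X_\bi\le L_1^{-K}$, and $\beta_\bi$ is comparable to $1/L_1$. By \eqref{eq:nest}, the final partition has $E\setminus D\subset\Phi^{H-2}(B^*)$.

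\emph{The share of recombination.} If $\ell\ge4$, no neighbour of $\bi$ lies in $\Phi^{H-2}(B^*)$. For $\ell=4$ this is because $B^*$ contains no triples. For $\ell\ge5$, deficiency of $P$ gives $v_{\Phi(B_P)}(\bi)>2^{H-1}$, so $v_{B^*}(\bi)\ge2^{H-1}$. By \eqref{eq:add} each neighbour has value at least $2^{H-1}-1>2^{H-2}$, and \eqref{eq:value} applies. Thus $\nu_\bi\le CL_1^{-K}$ on $\Gamma'$, so that $q_\bi\ge c/L_1$. This proves \eqref{eq:goal}.

If $\ell=3$ then $P=\emptyset$, and we may take $\be=\{1,2\}$. There is just one application of Lemma~\ref{lem:tune}, which we make with $\omega=x_{\{3\}}^2$. On $\Gamma'$ we have $b_\bi=X_{\{1,2\}}$ and $g_\bi\ge X_{\{1,2\}}X_{\{3\}}$, so $q_\bi\ge c\,\omega/L_1$. Since $\omega\ge L_2^{-2-2\eta}$ on $\Gamma_0$, \eqref{eq:goal} follows in this case too.
\end{proof}

\section{An estimator unaffected by natural selection}\label{sec:selection}

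The estimator of \citet{GJ} is unchanged by selection provided there is no epistasis. Our lower bound used only absent haplotypes, on which selection cannot act, and this suggests an estimator for which no such proviso is needed. Write $X^{(n)}$ for the state in generation $n$, and set
\[
w_\bj(x)=\bbI\{x_\bj=0\}\frac{g_\bj(x)}{g_\bj(x)+\nu_\bj(x)},\qquad
\hat\rho=\frac{\sum_{n<NT}\sum_\bj w_\bj(X^{(n)})\bigl(NX_\bj^{(n+1)}-\frac12\nu_\bj(X^{(n)})\bigr)}{\sum_{n<NT}\sum_\bj w_\bj(X^{(n)})g_\bj(X^{(n)})}.
\]
The numerator is a weighted count of new copies of absent haplotypes, less the number expected from mutation. The functions $s_\bj$ do not appear.

\begin{theorem}\label{thm:est}
Under the assumptions of Theorem~\ref{thm:info}, suppose the mutation rates are known. For each large $N$ and any initial state, $\hat\rho\to\rho$ almost surely as $T\to\infty$, and $\sqrt T(\hat\rho-\rho)$ converges in distribution to a centred normal law with variance $V_N$. As $N\to\infty$,
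\[
V_N\le\cI_N^{-1}\bigl(\log^{(H)}N\bigr)^{o(1)}.
\]
\end{theorem}

\begin{proof}
From a state with $x_\bj=0$, the next count of $\bj$ has mean $\rho g_\bj+\nu_\bj/2$, and its variance is no larger. So $\hat\rho-\rho$ is a martingale divided by the denominator of $\hat\rho$. Multinomial counts are negatively correlated, so the conditional variance of a martingale increment is at most
\[
\sum_\bj w_\bj^2(\rho g_\bj+\nu_\bj/2)\le C\sum_\bj w_\bj g_\bj.
\]
The stationary mean of $\sum_\bj w_\bj g_\bj$ is $Q_N$, which is positive by \eqref{eq:Q}. By the ergodic theorem the denominator is asymptotic to $NTQ_N$. The increments are bounded, so the strong law and the central limit theorem for martingales give both limits, with $V_N\le C/(NQ_N)$. Now compare \eqref{eq:Q} with Theorem~\ref{thm:info}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have found the long-run information about a common recombination rate in the complete frequency history of a finite population. It has the same power of $N$ as the information in a record of every crossover. The loss is a product of iterated logarithms, and it has the same origin as the tail in Theorem~\ref{thm:tail}: the number of rounds of mutation and crossover needed to assemble a haplotype. With two loci the mutation rates affect the power of $\log N$, in keeping with the sensitivity to mutation seen in the simulations of \citet{GJ}. With three or more loci that power is always one, and mutation affects only the exponent of the last logarithm.

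The results are asymptotic. We have not tracked how the constants depend on $\ell$ or on the parameters, and at realistic population sizes they will matter more than the higher iterated logarithms. We also let $T\to\infty$ before $N\to\infty$, and have not determined how long an observation is needed for the stationary rate to apply. It would be interesting to do so, to treat unknown mutation rates and separate rates $\rho_k$, and to let the number of loci grow with $N$.

\end{document}
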